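# The Variational Gap Controls Recursive Particle Learning without Filter Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-based *recursive maximum likelihood* (RML) learns the parameters of a state-space model from streaming data with a fixed number $N$ of particles. Its convergence theory rests on strong mixing and the resulting stability of the filter. We show that stability is not needed. We consider stationary ergodic data and a smooth model on a compact, periodic parameter space, and assume moment bounds and the existence of the asymptotic *contrast function*, locally uniformly in the initial state. Then the time-averaged expected squared gradient of the Moreau envelope of the contrast is at most a constant times a variational gap: the difference between the contrast and the *contrast lower bound* (COLBO) attained by the particle filter. This holds for every $N$, and the proposal may be learned on the fly. The gap vanishes as $N\to\infty$ if the weights are bounded from above and tightness and moment conditions hold uniformly in $N$. These results cover the untruncated stochastic volatility model with nonnegative autocorrelation, and change-point models whose filter never forgets its initial condition. For bounded weights and scores, step sizes $\gamma/t$, and a Sard-type condition, we also locate the almost sure limit points. Finally, under strong mixing and regular backward sampling, we obtain an $\mathcal O(N^{-1}+M^{-2})$ bound for SMC-OSIWAE with $M$ importance samples.

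## 1 Introduction

*State-space models* (SSMs) describe a time series through a latent Markov chain. When the data arrive as a stream, the natural learning objective is the asymptotic contrast function $\ell$, the limit of the normalised log-likelihood. RML (Le Gland and Mevel, 1997) climbs $\ell$ by stochastic approximation, using the filter and its parameter derivative, the *tangent filter*. In practice both are replaced by particle approximations (Poyiadjis et al., 2011), often with smoothers that avoid quadratic cost (Olsson and Westerborn, 2017; Mastrototaro et al., 2024a). A second line of work, *variational sequential Monte Carlo* (Maddison et al., 2017; Naesseth et al., 2018; Mastrototaro and Olsson, 2024), learns the particle proposal by maximising a lower bound on the log-likelihood. Mastrototaro et al. (2024b) combine the two. They introduce the COLBO and the algorithm SMC-OSIWAE, and leave the convergence analysis of that algorithm to future work.

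The closest convergence theorem is due to Tadić and Doucet (2021). They treat a particle RML algorithm with the bootstrap proposal and quadratic cost, and show that its limit points approach the stationary points of a sufficiently smooth $\ell$ as $N$ grows. They assume that the transition and emission densities are bounded above and away from zero, so models such as stochastic volatility are covered only after truncation. Two-sided bounds also underlie the analyses of Mastrototaro et al. (2024b) and Chagneux et al. (2026). They are used to prove that the filter and its derivative, or their variational counterparts, forget the past. Forgetting of the exact filter is known more generally (Douc et al., 2009; Douc and Moulines, 2012), but it can fail when the model is misspecified.

In this paper we replace forgetting by a variational inequality. Theorem 3.2 has the form

$$
\text{mean squared gradient of the smoothed contrast}\;\le\;C\times(\text{contrast}-\text{attained COLBO}),
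$$

where both sides are averaged over the run. Its assumptions are smoothness on a periodic parameter space, moment bounds, and the existence of the contrast. The latent chain need not be ergodic, and the contrast need not be differentiable. The inequality also links the two tasks in online variational learning: the objective used to train the proposal bounds the error made in training the model.

We then show that the gap vanishes as $N\to\infty$ under weight, moment and tightness conditions (Theorem 3.4). For bounded weights and scores we give an explicit bound and an almost sure result (Theorem 3.5). Under strong mixing we treat the gradient estimator of SMC-OSIWAE itself (Theorem 4.1). To our knowledge, Proposition 5.1 gives the first convergence guarantee for particle RML in the untruncated stochastic volatility model.

The proof tilts the particle likelihood estimator by the exponential of the accumulated score. The tilted estimator is controlled by the likelihood at a shifted parameter, which makes the averaged update an approximate subgradient of $\ell$. This builds on the unbiasedness of particle likelihoods (Del Moral, 2004). It is related to the variational view of the EM algorithm (Neal and Hinton, 1998) and to the bound of Naesseth et al. (2018, Theorem 1). We measure stationarity by the Moreau envelope, following Davis and Drusvyatskiy (2019). Tightness of particle clouds was used, together with filter stability, by van Handel (2009) to prove time-average consistency of particle filters.

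Section 2 introduces the model and the contrast. Section 3 describes the algorithm and the main results, Section 4 treats SMC-OSIWAE, and Section 5 gives examples. Proofs are in the appendices.

## 2 Background

### 2.1 Model and notation

The state and observation spaces are Polish. The latent chain has transition kernel $m_\theta(x,x')\Lambda(x,dx')$, where $\theta\in\mathbb R^p$. The reference kernel $\Lambda$ may depend on $x$, so singular transitions are allowed. The emission density is $g_\theta(x',y)$. The data $(Y_t)$ form a stationary ergodic process, which need not come from the model. Put

$$
k_\theta(x,x',y)=m_\theta(x,x')g_\theta(x',y),\qquad L^\theta_t(x,dx')=k_\theta(x,x',Y_t)\Lambda(x,dx'),
$$

and $L^\theta_{s,t}=L^\theta_{s+1}\cdots L^\theta_t$. The likelihood from the initial state $x$ is $p^x_\theta(Y_{1:n})=L^\theta_{0,n}1(x)$. Gradients are taken in $\theta$, and $C$ denotes a constant that may change from line to line.

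**Assumption 2.1.** The function $k_\theta$ is positive, twice continuously differentiable in $\theta$, and periodic in each coordinate of $\theta$. There are $a\in(0,1/4]$ and functions $V(x)\ge1$, $U(x,x',y)\ge0$, $b(y)\ge0$, with $\mathbb E b(Y_1)<\infty$, such that for all $\theta$,

$$
|\nabla\log k_\theta|\vee\|\nabla^2\log k_\theta\|\le U,\qquad
\int (k_\theta e^{aU})(x,x',y)V(x')\Lambda(x,dx')\le e^{b(y)}V(x).
$$

Periodicity makes the parameter space compact without a projection step. A model defined on a box is covered by composing it with a smooth periodic map that is the identity on a slightly smaller box. The algorithm is then unchanged until it leaves the smaller box, outside which the extension may create new stationary points.

### 2.2 The asymptotic contrast function

The following assumption takes the place of mixing.

**Assumption 2.2.** For every $\theta$ there is $\ell(\theta)\in\mathbb R$ such that, for every $R$,

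$$
\sup_{x:V(x)\le R}\big|n^{-1}\log p_\theta^x(Y_{1:n})-\ell(\theta)\big|\to0\quad\text{in probability.}
$$

**Proposition 2.3.** *Under Assumptions 2.1–2.2, $K:=1\vee a^{-1}\sup_\theta(\mathbb Eb(Y_1)-\ell(\theta))$ is finite, $\ell$ is $K$-Lipschitz, and $\ell(\theta)+K|\theta|^2/2$ is convex.*

Hence $\ell$ has a subdifferential $\partial\ell$, and its stationary set is $\mathcal S=\{\theta:0\in\partial\ell(\theta)\}$. Fix $\lambda=\sqrt a/K$ and define the Moreau envelope

$$
\ell_\lambda(\theta)=\min_h\big\{\ell(\theta+h)+|h|^2/(2\lambda)\big\}.
$$

Since $\lambda K\le1/2$, the following standard facts hold (see Davis and Drusvyatskiy, 2019). The minimiser $h(\theta)$ is unique and Lipschitz in $\theta$, the envelope is differentiable, and

$$
\nabla\ell_\lambda(\theta)=-h(\theta)/\lambda\in\partial\ell(\theta+h(\theta)).\tag{1}
$$

Consequently $|h(\theta)|^2\le a$, the zeros of $\nabla\ell_\lambda$ are exactly $\mathcal S$, and $\ell_\lambda=\ell$ on $\mathcal S$. If $\nabla\ell$ exists and is $C$-Lipschitz, then $|\nabla\ell|\le(1+C\lambda)|\nabla\ell_\lambda|$, and the bounds below apply to $\nabla\ell$ itself.

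## 3 Particle RML with a learned proposal

### 3.1 The algorithm

At time $t$ the algorithm stores a parameter $\theta_t$, particles $\xi_t^i$, normalised weights $W_t^i$, and score statistics $\tau_t^i$, for $i=1,\dots,N$. Initially $W_0^i=1/N$ and $\tau_0^i=0$. Write

$$
\phi_t=\sum_iW_t^i\delta_{\xi_t^i},\qquad \bar\tau_t=\sum_iW_t^i\tau_t^i.
$$

Let $\mathcal F_t$ be generated by the entire data sequence and the algorithm's draws up to time $t$. The proposal $r_t(x,x')\Lambda(x,dx')$ is any $\mathcal F_t$-measurable Markov kernel with $r_t>0$. It may be trained by any rule and need not converge.

Independently for each $i$, the algorithm draws an ancestor $I^i\sim W_t$, a state $\xi^i_{t+1}$ from the proposal at $\xi_t^{I^i}$, and a probability vector $(B^{ij})_{j\le N}$. These $N$ triples are identically distributed given $\mathcal F_t$. It then sets

$$
\omega^i_{t+1}=\frac{k_{\theta_t}(\xi_t^{I^i},\xi^i_{t+1},Y_{t+1})}{r_t(\xi_t^{I^i},\xi^i_{t+1})},\qquad
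\bar\omega_{t+1}=\frac1N\sum_i\omega^i_{t+1},\qquad W^i_{t+1}=\frac{\omega^i_{t+1}}{N\bar\omega_{t+1}},
$$

$$
\tau^i_{t+1}=\sum_jB^{ij}\big\{\tau_t^j+\nabla\log k_{\theta_t}(\xi_t^j,\xi_{t+1}^i,Y_{t+1})\big\},
$$

$$
\theta_{t+1}=\theta_t+\gamma_{t+1}(\bar\tau_{t+1}-\bar\tau_t).\tag{2}
$$

The step sizes are deterministic and positive, with $\gamma_t\to0$, $\gamma_{t+1}/\gamma_t\to1$ and $\sum_t\gamma_t=\infty$.

Describing the smoother by a matrix $B$ follows Dau and Chopin (2023). We require that, for some $\delta_0>0$ and all $f\ge0$,

$$
\mathbb E[\omega^i_{t+1}B^{ij}f(\xi^i_{t+1})\mid\mathcal F_t]=W_t^jL^{\theta_t}_{t+1}f(\xi_t^j),\qquad
\mathbb E[B^{ij}\mid\mathcal F_t]\ge\delta_0W_t^j.\tag{3}
$$

The genealogical smoother $B^{ij}=1\{j=I^i\}$ satisfies (3). When $\Lambda$ does not depend on $x$, let $J^i$ be drawn with probabilities proportional to $W_t^jm_{\theta_t}(\xi_t^j,\xi^i_{t+1})$. Under the law weighted by $\omega^i_{t+1}$, the indices $I^i$ and $J^i$ are i.i.d. given $\xi^i_{t+1}$. So the first identity in (3) also holds for the exact backward kernel, for PaRIS, and for the AdaSmooth step

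$$
B^{ij}=\tfrac12\big(1\{j=I^i\}+1\{j=J^i\}\big).\tag{4}
$$

The second condition always holds for (4). It holds for the other two if $r_t\ge\delta_0m_{\theta_t}$.

### 3.2 Theoretical properties

For a real sequence $(u_t)$, write

$$
\operatorname{Av}(u_t)=\limsup_{T\to\infty}\frac{\sum_{t=1}^T\gamma_tu_t}{\sum_{t=1}^T\gamma_t}.
$$

The quantity $\mathbb E[\log\bar\omega_{t+1}\mid\mathcal F_t]$ is exactly the COLBO increment of Mastrototaro et al. (2024b) with $N$ importance samples, evaluated at the particle filter $\phi_t$. We define the *variational gap* of the run by

$$
\Delta_N=\operatorname{Av}(d_t),\qquad d_t=\mathbb E[\ell(\theta_t)-\log\bar\omega_{t+1}].
$$

Let $\hat U_{t+1}=\max_i\sum_jB^{ij}U(\xi^j_t,\xi^i_{t+1},Y_{t+1})$. The next bound may depend on $N$ in any way.

**Assumption 3.1.** $\sup_{t\ge1}\mathbb E\big[\hat U_t^2+(\log\bar\omega_t)^2+\max_i\log V(\xi_t^i)\big]<\infty$.

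**Theorem 3.2.** *Under Assumptions 2.1, 2.2 and 3.1, for every $N\ge1$,*

$$
\operatorname{Av}\big(\mathbb E|\nabla\ell_\lambda(\theta_t)|^2\big)\le\frac4\lambda\,\Delta_N.
$$

The constant does not depend on $N$, the proposal, or the smoother. Section 5.3 shows that the linear dependence on $\Delta_N$ cannot be improved in general. To close the gap we need some uniformity in $N$.

**Assumption 3.3.** We have $g_\theta(x,y)\le e^{b(y)}$ and $\omega^i_t\le e^{b(Y_t)}$. Moreover,

$$
\sup_{N,t}\mathbb E(\log\bar\omega_t)^2<\infty,\qquad \lim_{R\to\infty}\sup_{N,t}\mathbb E\,\phi_t(V>R)=0.
$$

**Theorem 3.4.** *Let Assumptions 2.1, 2.2 and 3.3 hold, and let Assumption 3.1 hold for each $N$. Then $\Delta_N\to0$. Consequently, for every $\eta>0$,*

$$
\lim_{N\to\infty}\operatorname{Av}\big(\mathbb P(\operatorname{dist}(\theta_t,\mathcal S)>\eta)\big)=0.
$$

We speak of the **bounded case** when Assumptions 2.1–2.2 hold with $V=1$ and constant $U$, and both $g_\theta$ and the weight functions $k_{\theta_t}/r_t$ take values in a fixed interval $[c,1/c]$. Assumptions 3.1 and 3.3 then hold with a sufficiently large constant $b$. No mixing of the transition kernel is implied. Let $R_n\le c^{-2n}$ be the supremum of $p^x_\theta(y_{1:j})/p_\theta^{x'}(y_{1:j})$ over all arguments and $j\le n$, and put

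$$
\varepsilon_N=\inf_{n\ge1}\Big\{\mathbb E\sup_\theta\Big[\ell(\theta)-\frac1n\log\inf_xp^x_\theta(Y_{1:n})\Big]+\frac{R_n^2}{c^4N}\Big\}.
$$

**Theorem 3.5.** *In the bounded case, the following hold.*

*(i) $\Delta_N\le\varepsilon_N\to0$. If $\sup_nR_n<\infty$, then $\varepsilon_N\le C/N$.*

*(ii) Suppose that $\gamma_t=\gamma/t$ and that $\ell(\mathcal S)$ has empty interior. For every $\eta>0$ there is $N_0$ such that, for each fixed $N\ge N_0$,*

$$
\limsup_{t\to\infty}\operatorname{dist}(\theta_t,\mathcal S)\le\eta\quad\text{almost surely.}
$$

## 4 Convergence of SMC-OSIWAE

SMC-OSIWAE replaces the increment in (2) by an estimate of the COLBO gradient. We consider the setting in which the proposal has its own parameters, so that $\theta$ is the model parameter. Before propagating the particles from time $t$, the algorithm generates $M-1+N$ independent auxiliary weights by the same ancestor-and-proposal mechanism. Let $S$ be the sum of the first $M-1$. Let $\hat w_1,\dots,\hat w_N$ be the others, and $\hat\tau_1,\dots,\hat\tau_N$ the statistics of their ancestors. The update direction is

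$$
H_t=\frac1N\sum_{i=1}^N\Big\{\frac{\nabla\hat w_i+\nabla S}{\hat w_i+S}+M\log\Big(\frac{\hat w_i+S}{M}\Big)\Big(\hat\tau_i-\frac1N\sum_j\hat\tau_j\Big)\Big\}.\tag{5}
$$

We index the parameters so that $H_t$ is computed with $\theta_{t-1}$ and $Y_{t+1}$. The particles are then propagated with $\theta_t=\theta_{t-1}+\gamma_tH_t$, as in Section 3.1, resampling at every step.

The sum of the directions (5) does not telescope. We use strong mixing to control this discrepancy and to obtain a rate.

**Theorem 4.1.** *Consider the bounded case, with auxiliary weights also in $[c,1/c]$. Suppose that $\Lambda$ is a fixed probability measure and $c\le m_\theta\le1/c$. Suppose that the smoother uses (4) on a deterministic schedule, at least once in every $d$ steps, and is genealogical otherwise. Then for all $M,N\ge2$, and any rule for learning the proposal that respects the weight bounds, SMC-OSIWAE satisfies*

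$$
\operatorname{Av}\big(\mathbb E|\nabla\ell_\lambda(\theta_t)|^2\big)\le C\big(N^{-1}+M^{-2}\big),
$$

*where $C$ does not depend on $M$ or $N$.*

Here $R_n\le c^{-2}$, so Assumption 2.2 follows from Kingman's subadditive ergodic theorem. We do not claim that the rate in $N$ is optimal.

## 5 Examples

### 5.1 Stochastic volatility

Let

$$
X_{t+1}=\rho X_t+\sigma\epsilon_{t+1},\qquad Y_t=\varsigma e^{X_t/2}\epsilon_t',
$$

with independent standard Gaussian noises. Let $(\rho,\sigma,\varsigma)$ be a smooth periodic function of $\theta$ with values in a compact subset of $[0,1)\times(0,\infty)^2$. Use the bootstrap proposal $r_t=m_{\theta_t}$, the initial particles $\xi_0^i=0$, and any smoother satisfying (3).

**Proposition 5.1.** *Suppose that the stationary ergodic data have finite moments of all orders and $\mathbb E(\log Y_1^2)^2<\infty$. Then Assumptions 2.1, 2.2, 3.1 and 3.3 hold, so Theorems 3.2 and 3.4 apply.*

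The conditions hold in particular for data from a stationary stochastic volatility model.

### 5.2 Change-point models

Let the state space be compact and let $\nu$ be a probability measure with full support. At each step the state is redrawn from $\nu$ with a fixed probability $\epsilon\in(0,1)$, and is otherwise unchanged. Take this kernel as $\Lambda$, with $m_\theta=1$. Let $g_\theta\in[c,1/c]$ be periodic in $\theta$, with two bounded continuous derivatives, and let the functions $g_\theta(\cdot,y)$ be equicontinuous. Use the bootstrap proposal and the genealogical smoother.

**Proposition 5.2.** *These models belong to the bounded case for all stationary ergodic data. For one such model and data process there is a parameter at which the filter does not forget its initial state, the tangent filter grows at least linearly for some initial law, and $\ell$ is not differentiable.*

The second statement is an instance of condensation in the selection–mutation model of Kingman (1978). It shows that Section 3 covers models whose filter is unstable.

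### 5.3 The exponent of the gap

Let the states be i.i.d. uniform on $\{-1,1\}$. Let the observations be binary, with data $Y_t\equiv1$, and for $\delta\in(0,1]$ let

$$
g_\theta(x,1)=\exp\{-4+\cos\theta+x(\delta+\sin\theta)\}.
$$

Then $\ell(\theta)=-4+\cos\theta+\log\cosh(\delta+\sin\theta)$. With $N=1$ and the bootstrap proposal, (2) is unbiased stochastic gradient ascent on $\cos\theta$. Expanding $\mathbb E\cos\theta_{t+1}$ and summing gives $\operatorname{Av}(\mathbb E\sin^2\theta_t)=0$. Hence

$$
\Delta_1=\log\cosh\delta,\qquad \operatorname{Av}(\mathbb E\,\ell'(\theta_t)^2)=\tanh^2\delta.
$$

Since $K$ and $\ell''$ are bounded uniformly in $\delta$, both sides of Theorem 3.2 are of order $\delta^2$ as $\delta\to0$.

## 6 Conclusion

Under smoothness and moment conditions, the existence of the contrast is enough to bound the error of particle RML by the variational gap of its own particle filter. This gives convergence guarantees for an untruncated volatility model, for unstable filters, and for learned proposals. The guarantees concern stationary points and do not identify a global maximiser. Three questions remain open: rates for $\Delta_N$ on noncompact spaces, almost sure results for unbounded scores, and the behaviour of the estimator (5) without mixing.

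## Appendix A. Proofs of Sections 2 and 3

Section A.1 proves Proposition 2.3. Section A.2 contains two lemmas on the particle system. Sections A.3–A.5 prove Theorems 3.2, 3.4 and 3.5. Throughout,

$$
\bar b=\mathbb Eb(Y_1),\qquad Z_{s,t}=\prod_{u=s+1}^t\bar\omega_u,\qquad O_t=\max_{i,j}|\tau^i_t-\tau^j_t|.
$$

Nets of the parameter space are finite modulo periods.

### A.1 Tilted kernels and the contrast

For $|\alpha|\le a$, define $L^{\theta,\alpha}$ like $L^\theta$, with $k_\theta e^{\alpha U}$ in place of $k_\theta$. For a probability measure $\phi$ with $\phi V<\infty$, the function $F(\alpha)=\log\phi L^{\theta,\alpha}_{s,t}1$ is convex by Hölder's inequality. Assumption 2.1 gives $F(a)\le D:=\log\phi V+\sum_{u=s+1}^tb(Y_u)$. Thus, for $0\le\alpha\le a$,

$$
F(\alpha)\le F(0)+\frac\alpha a(D-F(0)),\qquad F(-\alpha)\ge F(0)-\frac\alpha a(D-F(0)).\tag{6}
$$

Taylor's theorem gives, for all $\theta,\theta',h$,

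$$
k_\theta\,e^{\langle h,\nabla\log k_\theta\rangle}\le k_{\theta'}\,e^{(|h|^2/2+|\theta+h-\theta'|)U}.\tag{7}
$$

*Proof of Proposition 2.3.* We have $\ell\le\bar b$. Apply (7) with $h=0$ and (6) with $\phi=\delta_x$, divide by $t-s$, and pass to the limit. For $|\theta-\theta'|\le a$ this gives

$$
\ell(\theta)\le\ell(\theta')+a^{-1}|\theta-\theta'|\,(\bar b-\ell(\theta')).
$$

If $|\theta-\theta'|\le a/2$, then $\bar b-\ell(\theta')\le2(\bar b-\ell(\theta))$. A finite net therefore shows that $K<\infty$, and the Lipschitz property follows.

Now let $\alpha=|h|^2/2\le a$. Multiplying (7) for $h$ and $-h$ gives $k_\theta^2\le k_{\theta+h}k_{\theta-h}e^{2\alpha U}$. The Cauchy–Schwarz inequality and (6) yield

$$
\ell(\theta)\le\tfrac12\{\ell(\theta+h)+\ell(\theta-h)\}+K|h|^2/2.
$$

So $\ell+K|\cdot|^2/2$ is continuous and locally midpoint convex, hence convex. ∎

### A.2 The particle system

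Both lemmas hold for any adapted sequence $(\theta_t)$. The first shows that the particle score statistics stay close together simply because $N$ is finite.

**Lemma A.1.** *If $(\hat U_t)$ is bounded in $L^q$, $q\ge1$, then so are $(O_t)$ and $(\bar\tau_{t+1}-\bar\tau_t)$, with bounds depending on $N$.*

*Proof.* Choose $j$ with $W_t^j\ge1/N$ and put $\kappa=\delta_0/(2N)$. By (3), $\mathbb P(B^{ij}\ge\kappa\mid\mathcal F_t)\ge\kappa$. So the event $E=\{\min_iB^{ij}\ge\kappa\}$ has conditional probability at least $\kappa^N$. Moreover,

$$
O_{t+1}\le(1-\kappa1_E)O_t+2\hat U_{t+1}.
$$

Hence $\|O_{t+1}\|_q\le(1-\kappa^{N+1})^{1/q}\|O_t\|_q+2\|\hat U_{t+1}\|_q$. Finally, $|\bar\tau_{t+1}-\bar\tau_t|\le O_t+\hat U_{t+1}$. ∎

**Lemma A.2.** *Let $0<\delta\le a/4$. Let $h$ and $\theta^\circ$ be $\mathcal F_s$-measurable, with $|h|^2\le a$ and $|\theta_s+h-\theta^\circ|\le\delta$. Put $\alpha=|h|^2/2+2\delta$ and*

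$$
E_{s,t}=\{|\theta_u-\theta_s|\le\delta\text{ for }s\le u<t\}.
$$

*Then, for $x>0$, the conditional probability given $\mathcal F_s$ that $E_{s,s+n}$ occurs and*

$$
\log Z_{s,s+n}+\langle h,\bar\tau_{s+n}-\bar\tau_s\rangle>\log\phi_sL^{\theta^\circ,\alpha}_{s,s+n}1+|h|O_s+x
$$

*is at most $e^{-x}$.*

*Proof.* Let $A^i_t$ follow the same recursion as $\tau_t^i$, with the same draws, from $A_s^i=0$. Each $\tau_t^i-A_t^i$ lies in the convex hull of the $\tau_s^j$. So $\bar A_t=\sum_iW_t^iA_t^i$ satisfies

$$
|\bar\tau_t-\bar\tau_s-\bar A_t|\le O_s.\tag{8}
$$

Put $f_t=L^{\theta^\circ,\alpha}_{t,s+n}1$, which is $\mathcal F_s$-measurable because $\mathcal F_s$ contains all the data. Define

$$
\mathcal M_t=1_{E_{s,t}}Z_{s,t}\sum_iW_t^ie^{\langle h,A_t^i\rangle}f_t(\xi_t^i).
$$

By Jensen's inequality,

$$
e^{\langle h,A^i_{t+1}\rangle}\le\sum_jB^{ij}e^{\langle h,A^j_t\rangle}e^{\langle h,\nabla\log k_{\theta_t}(\xi_t^j,\xi^i_{t+1},Y_{t+1})\rangle}.
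$$

Also $Z_{s,t+1}W^i_{t+1}=Z_{s,t}\omega^i_{t+1}/N$ and $E_{s,t+1}\in\mathcal F_t$. Applying (3) and then (7), we obtain

$$
\mathbb E[\mathcal M_{t+1}\mid\mathcal F_t]\le1_{E_{s,t+1}}Z_{s,t}\sum_jW_t^je^{\langle h,A_t^j\rangle}L^{\theta^\circ,\alpha}_{t+1}f_{t+1}(\xi_t^j)\le\mathcal M_t.
$$

Now $\mathcal M_s=\phi_sf_s$, and Jensen's inequality gives $\mathcal M_{s+n}\ge1_{E_{s,s+n}}Z_{s,s+n}e^{\langle h,\bar A_{s+n}\rangle}$. Markov's inequality and (8) finish the proof. ∎

### A.3 Proof of Theorem 3.2

We prove a version that allows a perturbed update, which Appendix B needs. Theorem 3.2 is the case $H_t=\bar\tau_t-\bar\tau_{t-1}$ and $\beta=0$, by Lemma A.1.

**Proposition A.3.** *Let Assumptions 2.1, 2.2 and 3.1 hold. Let $\theta_t=\theta_{t-1}+\gamma_tH_t$, where $(H_t)$ is adapted and bounded in $L^2$, and*

$$
\limsup_{n\to\infty}\limsup_{s\to\infty}\frac1n\Big\|\mathbb E\Big[\sum_{t=s+1}^{s+n}H_t-(\bar\tau_{s+n}-\bar\tau_s)\,\Big|\,\mathcal F_s\Big]\Big\|_2\le\beta.\tag{9}
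$$

*Then $\operatorname{Av}(\mathbb E|\nabla\ell_\lambda(\theta_t)|^2)\le8\Delta_N/\lambda+16\beta^2$. If $\beta=0$, the bound is $4\Delta_N/\lambda$.*

*Proof.* Keep $N$ fixed. Below, $o(1)$ and $o_{\mathbb P}(1)$ refer to letting first $s\to\infty$ and then $n\to\infty$. Put $h=h(\theta_s)$ and $v=(\bar\tau_{s+n}-\bar\tau_s)/n$.

*Step 1: the subgradient inequality.* Fix $\delta\le a/4$ and a $\delta$-net, and let $\theta^\circ$ be a nearest net point to $\theta_s+h$. Since $\gamma_t\to0$ and $H_t$ is bounded in $L^2$, we have $\mathbb P(E_{s,s+n})\to1$. Lemma A.1 and Lemma A.2 with $x=\sqrt n$ give

$$
n^{-1}\log Z_{s,s+n}+\langle h,v\rangle\le n^{-1}\log\phi_sL^{\theta^\circ,\alpha}_{s,s+n}1+o_{\mathbb P}(1).
$$

The variables $\max_iV(\xi^i_s)$ are tight. Apply (6), Assumption 2.2 at the finitely many net points, stationarity, and the ergodic theorem for $b$. The right-hand side is then at most $\ell(\theta^\circ)+K\alpha+o_{\mathbb P}(1)$. Therefore

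$$
n^{-1}\log Z_{s,s+n}+\langle h,v\rangle\le\ell(\theta_s+h)+K|h|^2/2+3K\delta+o_{\mathbb P}(1).\tag{10}
$$

The left-hand side is bounded in $L^2$ uniformly in $s$ and $n$, and $\ell$ and $h$ are bounded. So we may take expectations and then let $\delta\downarrow0$.

*Step 2: ascent of the envelope.* By the definition of $h$, by (1), and since $\lambda K\le1/2$,

$$
\ell(\theta_s+h)+\frac K2|h|^2\le\ell(\theta_s)-\frac{|h|^2}{4\lambda}=\ell(\theta_s)-\frac\lambda4|\nabla\ell_\lambda(\theta_s)|^2.\tag{11}
$$

Write $G_s=\mathbb E|\nabla\ell_\lambda(\theta_s)|^2$ and $\bar d_s=n^{-1}\sum_{t=s}^{s+n-1}d_t$. As $\ell$ is Lipschitz, $\mathbb E[\ell(\theta_s)-n^{-1}\log Z_{s,s+n}]=\bar d_s+o(1)$. Combining (10) and (11), with $h=-\lambda\nabla\ell_\lambda(\theta_s)$, gives

$$
\mathbb E\langle\nabla\ell_\lambda(\theta_s),v\rangle\ge G_s/4-\bar d_s/\lambda-o(1).
$$

Since $\nabla\ell_\lambda$ is Lipschitz and $\gamma_{t+1}/\gamma_t\to1$, condition (9) now yields

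$$
\frac{\mathbb E\ell_\lambda(\theta_{s+n})-\mathbb E\ell_\lambda(\theta_s)}{n\gamma_s}\ge\frac{G_s}4-\frac{\bar d_s}\lambda-\beta\sqrt{G_s}-o(1).
$$

*Step 3: summation.* Multiply by $\gamma_s$ and sum over $s\le T$. The left-hand side telescopes and is at most $2\sup|\ell_\lambda|$. Because $(d_t)$ is bounded and $\gamma_{t+1}/\gamma_t\to1$, we have $\operatorname{Av}(\bar d_s)=\Delta_N$ for each $n$. Divide by $\sum_{s\le T}\gamma_s$, let $T\to\infty$, and then let $n\to\infty$. This proves the claim for $\beta=0$. In general, use $\beta\sqrt{G_s}\le G_s/8+2\beta^2$. ∎

### A.4 Proof of Theorem 3.4

In Section A.3 the window length was large compared with $N$. Here we fix the window first.

Fix $\delta\le a/4$ and a $\delta$-net. Choose $R$ so that $\mathbb P(\phi_s(V\le R)<1/2)\le\delta$ for all $N$ and $s$. Then choose $n\ge(\log4)/\delta$ so large that, with probability at least $1-\delta$,

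$$
\log R+\sum_{u=s+1}^{s+n}b(Y_u)\le n(\bar b+\delta),\qquad
\inf_{V(x)\le R}\log L^\theta_{s,s+n}1(x)\ge n(\ell(\theta)-\delta)
$$

for all net points $\theta$. By stationarity this choice does not depend on $s$.

Let $\theta^\circ$ be a nearest net point to $\theta_s$, and put $f_t=L^{\theta^\circ,-2\delta}_{t,s+n}1$. By (6) and the Lipschitz property of $\ell$, outside an event of probability at most $2\delta$,

$$
\phi_sf_s\ge\tfrac12\exp\{n(\ell(\theta_s)-5K\delta)\}.\tag{12}
$$

Define the one-step errors

$$
e_{t+1}=Z_{s,t}\Big\{\frac1N\sum_i\omega^i_{t+1}f_{t+1}(\xi^i_{t+1})-\phi_tL^{\theta_t}_{t+1}f_{t+1}\Big\}.
$$

The bounds on $g_\theta$ and the weights give

$$
\mathbb E[e_{t+1}^2\mid\mathcal F_t]\le N^{-1}\exp\Big\{2\sum_{u=s+1}^{s+n}b(Y_u)\Big\}.
$$

On $E_{s,s+n}$ we have $k_{\theta_t}\ge k_{\theta^\circ}e^{-2\delta U}$, so $Z_{s,t+1}\phi_{t+1}f_{t+1}\ge Z_{s,t}\phi_tf_t+e_{t+1}$. Summing over the window,

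$$
Z_{s,s+n}\ge\phi_sf_s+\sum_te_{t+1}.
$$

The last sum tends to zero in probability as $N\to\infty$, uniformly in $s$. The right-hand side of (12) is bounded away from zero. Also $\mathbb P(E_{s,s+n})\to1$ as $s\to\infty$ for each $N$. Thus, for large $N$ and then large $s$,

$$
\mathbb P\big(n^{-1}\log Z_{s,s+n}<\ell(\theta_s)-6K\delta\big)\le3\delta.
$$

By Assumption 3.3, $n^{-1}\log Z_{s,s+n}$ is bounded in $L^2$ uniformly in $N$, $s$ and $n$. The Cauchy–Schwarz inequality gives

$$
\Delta_N\le\limsup_s\bar d_s\le6K\delta+C\sqrt\delta
$$

for large $N$. Since $\Delta_N\ge0$ by Theorem 3.2, we conclude that $\Delta_N\to0$.

The function $|\nabla\ell_\lambda|$ is continuous and periodic and vanishes only on $\mathcal S$. It is therefore bounded below outside the $\eta$-neighbourhood of $\mathcal S$, and Markov's inequality gives the last claim. ∎

### A.5 Proof of Theorem 3.5

*Part (i).* Fix $n$, and put $f_t=L^{\theta_s}_{t,s+n}1$ and $R=R_n/c^2$. Given $\mathcal F_t$, the variable

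$$
\zeta_{t+1}=\frac{N^{-1}\sum_i\omega^i_{t+1}f_{t+1}(\xi^i_{t+1})}{\phi_tL^{\theta_t}_{t+1}f_{t+1}}
$$

is an average of $N$ i.i.d. variables with mean one and values in $[1/R,R]$. Its variance is at most $R/N$. Since $\log z\ge(z-1)-R(z-1)^2$ for $z\ge1/R$, we get $\mathbb E[\log\zeta_{t+1}\mid\mathcal F_t]\ge-R^2/N$. Telescoping $\log(Z_{s,t}\phi_tf_t)$ gives

$$
\log Z_{s,s+n}\ge n\ell(\theta_s)-n\Xi_s-U\sum_{t=s}^{s+n-1}|\theta_t-\theta_s|+\sum_{t=s}^{s+n-1}\log\zeta_{t+1},\tag{13}
$$

where

$$
\Xi_s=\sup_\theta\Big[\ell(\theta)-\frac1n\log\inf_xL^\theta_{s,s+n}1(x)\Big]
$$

is bounded and stationary. Taking expectations and letting $s\to\infty$ gives $\Delta_N\le\varepsilon_N$. This argument uses the parameter update only through $\mathbb E|\theta_{t+1}-\theta_t|\to0$.

The bracket defining $\Xi_0$ is bounded and Lipschitz in $\theta$, uniformly in $n$. It tends to zero in probability for each $\theta$. Hence $\mathbb E\Xi_0\to0$ as $n\to\infty$, which proves both claims about $\varepsilon_N$.

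*Part (ii).* Fix a small $\iota>0$ and let $T'=\lfloor(1+\iota)T\rfloor$. All the following estimates hold almost surely as $T\to\infty$.

First, $O_T=o(T)$ by Lemma A.1 and the Borel–Cantelli lemma. By (8), $|\bar\tau_t-\bar\tau_T|\le O_T+(t-T)U$. So $\theta_{t+1}-\theta_t\to0$, and summation by parts in (2) gives

$$
\max_{T\le t\le T'}|\theta_t-\theta_T|\le\gamma U\iota+o(1),\qquad
\theta_{T'}-\theta_T=\frac\gamma T(\bar\tau_{T'}-\bar\tau_T)+\mathcal O(\iota^2)+o(1).\tag{14}
$$

Second, sum (13) over $T\le s<T'$ and divide by $n$. Apply the ergodic theorem to $\Xi_s$. Apply the strong law for bounded martingale differences to the centred last term of (13), along each residue class of $s$ modulo $n$. Taking the infimum over $n$ gives

$$
\frac{\log Z_{T,T'}}{T'-T}\ge\ell(\theta_T)-\varepsilon_N-C\iota-o(1).\tag{15}
$$

Third, submultiplicativity, averaged over the $n$ ways of cutting $(T,T']$ into blocks of length $n$, gives

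$$
\log\sup_xL^\theta_{T,T'}1(x)\le\frac1n\sum_{s=T}^{T'-1}\log\sup_xL^\theta_{s,s+n}1(x)+\mathcal O(n).
$$

The ergodic theorem, followed by $n\to\infty$, bounds the left-hand side by $(T'-T)\ell(\theta)+o(T)$. The bound is uniform in $\theta$ by the Lipschitz property and periodicity.

Now use Lemma A.2 with $s=T$, $h=h(\theta_T)$, $\theta^\circ=\theta_T+h$, $\delta=(\gamma U+1)\iota$ and $x=2\log T$. By (14), the event $E_{T,T'}$ holds eventually. The Borel–Cantelli lemma and (6) give

$$
\frac{\log Z_{T,T'}+\langle h,\bar\tau_{T'}-\bar\tau_T\rangle}{T'-T}\le\ell(\theta_T+h)+\frac K2|h|^2+C\iota+o(1).
$$

Together with (11), (14) and (15), this yields

$$
\ell_\lambda(\theta_{T'})-\ell_\lambda(\theta_T)\ge\gamma\iota\Big(\frac14|\nabla\ell_\lambda(\theta_T)|^2-\frac{\varepsilon_N}\lambda\Big)-C\iota^2-o(1).\tag{16}
$$

We work on the event of probability one on which (14) and (16) hold along a sequence $\iota\downarrow0$. View the iterates on the parameter torus, in the time scale $u=\gamma\log t$. By (14), every sequence of time shifts tending to infinity has a subsequence converging locally uniformly to a $U$-Lipschitz curve $\vartheta$. By (16), each such curve satisfies

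$$
(\ell_\lambda\circ\vartheta)'\ge\tfrac14|\nabla\ell_\lambda(\vartheta)|^2-\varepsilon_N/\lambda\quad\text{almost everywhere.}\tag{17}
$$

Suppose that a limit point of $(\theta_t)$ is at distance greater than $\eta$ from $\mathcal S$. A limit curve through it stays at distance at least $\eta/2$ for a time $\eta/(2U+2)$. If $\varepsilon_N$ is small, (17) shows that $\ell_\lambda$ increases along this curve by at least some $\kappa>0$, depending only on $\eta$ and the model. Hence

$$
\limsup_t\ell_\lambda(\theta_t)-\liminf_t\ell_\lambda(\theta_t)\ge\kappa.\tag{18}
$$

The set $\ell_\lambda(\mathcal S)=\ell(\mathcal S)$ is compact with empty interior. Choose finitely many nondegenerate compact intervals avoiding it, such that every open interval of length $\kappa$ in the range of $\ell_\lambda$ contains one of them. On their preimages $|\nabla\ell_\lambda|$ is bounded below. So for small $\varepsilon_N$, the right-hand side of (17) is positive there.

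By (18), $\ell_\lambda(\theta_t)$ crosses one of these intervals downwards infinitely often. Shift time to the last visit above the interval in each crossing. A resulting limit curve starts at the upper endpoint, and $\ell_\lambda$ stays in the interval along it for a positive time. This contradicts (17). Since $\varepsilon_N\to0$, the proof is complete. ∎

## Appendix B. Proof of Theorem 4.1

Let $v_t=\sum_iW_t^i|\tau_t^i-\bar\tau_t|^2$. We first bound $v_t$ uniformly in $N$ and then verify (9). Constants $C_n$ may depend on a window length $n$, but not on $M$ or $N$. By Lemma A.1, $O_t$ is bounded in every $L^q$ for fixed $N$.

In (5), the logarithm may be replaced by $\log(1+\hat w_i/S)$, because the centred statistics sum to zero. Thus $|H_t|\le C(1+O_t)$, and $\theta_t-\theta_{t-1}\to0$ in every $L^q$.

**Lemma B.1.** *Under the assumptions of Theorem 4.1, $\limsup_t\mathbb Ev_t\le C$, uniformly in $M$ and $N$.*

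*Proof.* Fix $n$ and condition on $\mathcal F_s$. Write $L=L^{\theta_s}$, $m=m_{\theta_s}$ and $f_t=L_{t,s+n}1$. In the one-step identities below we replace $\theta_t$ by $\theta_s$. The resulting errors are bounded by $C_n(1+O_s^2)\max_{s\le t\le s+n}|\theta_t-\theta_s|$. They vanish in every $L^q$ as $s\to\infty$ for fixed $n$ and $N$, and are collected in the final $o(1)$.

Let $A_t^i$ be as in Lemma A.2, so that $|A_t^i|\le nU$. Put

$$
\tau^*=\frac{\sum_jW_s^jf_s(\xi_s^j)\tau_s^j}{\phi_sf_s},\qquad D_t^i=\tau_t^i-A_t^i-\tau^*.
$$

Then $D^i_{t+1}=\sum_jB^{ij}D_t^j$ and $|D_t^i|\le O_s$. Define the measures

$$
\pi_t=Z_{s,t}\phi_t,\qquad\mu_t=Z_{s,t}\sum_iW_t^iD_t^i\delta_{\xi_t^i},\qquad q_t=Z_{s,t}\sum_iW_t^i|D_t^i|^2\delta_{\xi_t^i}.
$$

Since $\sup f_s/\inf f_s\le c^{-2}$, we have $q_s1\le Cv_s$.

By (3), the conditional means of $\pi_{t+1}$ and $\mu_{t+1}$ are $\pi_tL_{t+1}$ and $\mu_tL_{t+1}$. By Jensen's inequality, that of $q_{t+1}$ is at most $q_tL_{t+1}$. Each new measure is an average of $N$ conditionally i.i.d. terms. Summing the one-step errors gives, for $\mathcal F_s$-measurable $f$ with $|f|\le1$,

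$$
\mathbb E|\mu_tf-\mu_sL_{s,t}f|^2\le C_nv_s/N,\qquad\mathbb E|\pi_tf-\phi_sL_{s,t}f|^4\le C_n/N^2.\tag{19}
$$

At a step using (4), the two indices are conditionally i.i.d. under the weighted law. Therefore

$$
\mathbb E[q_{t+1}f_{t+1}\mid\mathcal F_t]=\tfrac12q_tf_t+\tfrac12\pi_tL_{t+1}\big(f_{t+1}|P_t|^2\big),\qquad P_t(x')=\frac{\mu_t\,m(\cdot,x')}{\pi_t\,m(\cdot,x')}.\tag{20}
$$

Let $\bar P_t$ be the same ratio with $\mu_sL_{s,t}$ and $\phi_sL_{s,t}$ in place of $\mu_t$ and $\pi_t$. Consider the exact posterior path law on $[s,s+n]$, started from the weighted particles at time $s$. Under this law, $\bar P_t(x')$ is the mean of $D_s$ at the initial index, given $X_{t+1}=x'$.

The backward kernels of this law have Dobrushin coefficients at most $\varrho=1-c^2$. The one leading to the initial index has density at most $c^{-2}$ with respect to $W_s$. By the choice of $\tau^*$, the posterior mean of $\bar P_t(X_{t+1})$ is zero. Hence

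$$
\sup|\bar P_t|\le C\varrho^{t-s}\sqrt{v_s}.
$$

The denominators in $P_t$ and $\bar P_t$ are at least $c^{n+1}$, so (19) gives $\mathbb E|P_t(x')-\bar P_t(x')|^2\le C_nv_s/N$.

Put $Q_t=\mathbb E[q_tf_t]/\phi_sf_s$. This sequence is nonincreasing, and $Q_s\le Cv_s$. The measure $\pi_tL_{t+1}$ has density at most $C_n$ with respect to $\Lambda$. So at every step using (4), equation (20) gives

$$
Q_{t+1}\le\tfrac12Q_t+\big(C\varrho^{2(t-s)}+C_n/N\big)v_s.
$$

Such steps occur at least once in every $d$ steps. Thus $Q_{s+n}\le(\eta_n+C_n/N)v_s$, where $\eta_n\to0$.

It remains to remove the factor $Z_{s,s+n}$. By (19), $\mathbb P(Z_{s,s+n}<\phi_sf_s/2)\le C_n/N^2$. Since $W_s^i\ge c^2/N$, we also have $O_s^2\le4Nv_s/c^2$. Consequently

$$
\mathbb E\sum_iW^i_{s+n}|D^i_{s+n}|^2\le2Q_{s+n}+C_nv_s/N.
$$

Removing the conditioning, we obtain

$$
\mathbb Ev_{s+n}\le(4\eta_n+C_n/N)\,\mathbb Ev_s+2n^2U^2+o(1).
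$$

Choose $n$ and then $N_0$ so that the coefficient is at most $1/2$ for $N\ge N_0$. This proves the lemma for those $N$. Lemma A.1 covers the finitely many others. ∎

We use the following bound on ratio estimators. If $(w_i,X_i)$, $i\le J$, are i.i.d. with $w_i\in[c,1/c]$, then

$$
\Big|\mathbb E\frac{\sum_iw_iX_i}{\sum_iw_i}-\frac{\mathbb E[w_1X_1]}{\mathbb Ew_1}\Big|\le\frac{C\|X_1\|_2}J.\tag{21}
$$

To see this, centre $X_i$ so that $\mathbb E[w_1X_1]=0$. The difference is then $\mathbb E[\overline{wX}\,(1/\bar w-1/\mathbb Ew_1)]$, where bars denote sample means, and the Cauchy–Schwarz inequality applies.

Define

$$
\Gamma_t(\theta)=\frac{\sum_jW_t^j\big\{(\tau_t^j-\bar\tau_t)L^\theta_{t+1}1(\xi_t^j)+\nabla L^\theta_{t+1}1(\xi_t^j)\big\}}{\phi_tL^\theta_{t+1}1}.
$$

By (3) and Jensen's inequality, $\mathbb E[|\tau^i_{t+1}-\bar\tau_t|^2\mid\mathcal F_t]\le C(1+v_t)$. So (3) and (21) give

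$$
\big|\mathbb E[\bar\tau_{t+1}-\bar\tau_t\mid\mathcal F_t]-\Gamma_t(\theta_t)\big|\le C(1+\sqrt{v_t})/N.\tag{22}
$$

Let $\mathbb E'$ denote expectation over the auxiliary draws in (5). By (21), the first term of (5) has mean $\mathbb E'\nabla\hat w_1/\mathbb E'\hat w_1+\mathcal O(1/M)$. The second has mean

$$
(1-1/N)\,\mathbb E'\big[M\log(1+\hat w_1/S)(\hat\tau_1-\bar\tau_t)\big].
$$

Here $M\log(1+\hat w_1/S)=M\hat w_1/S+\mathcal O(1/M)$. The sum $S$ is independent of $(\hat w_1,\hat\tau_1)$, and (21) gives $\mathbb E'[M/S]=1/\mathbb E'\hat w_1+\mathcal O(1/M)$. It follows that

$$
|\mathbb E'H_t-\Gamma_t(\theta_{t-1})|\le C(1+\sqrt{v_t})(M^{-1}+N^{-1}).\tag{23}
$$

The function $\Gamma_t$ is Lipschitz with constant $C(1+O_t)$, so $\Gamma_t(\theta_t)-\Gamma_t(\theta_{t-1})\to0$ in $L^2$. Sum (22) and (23) over a window. The shift of one time index adds two terms that are bounded in $L^2$. By Lemma B.1, condition (9) holds with $\beta=C(M^{-1}+N^{-1})$.

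Since $R_n\le c^{-2}$, the proof of Theorem 3.5(i) gives $\Delta_N\le C/N$. Proposition A.3 completes the proof. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Proposition 5.1

Let $\bar\rho<1$ bound $\rho$.

*Assumption 2.1.* Take

$$
U=C(1+x^2+x'^2+y^2e^{-x'}),\qquad V=e^{\kappa x^2},\qquad b(y)=C+|\log|y||,
$$

with $C\ge1$. For small $a$ we have $g_\theta(x',y)\exp(aCy^2e^{-x'})\le C'/|y|$. Also,

$$
\mathbb Ee^{u(\rho x+\sigma\epsilon)^2}=(1-2u\sigma^2)^{-1/2}\exp\{u\rho^2x^2/(1-2u\sigma^2)\}.
$$

The integral bound follows by choosing $\kappa$ small, then $a$ small, and then enlarging the constant in $b$.

*Assumption 2.2.* Fix $\theta$. For a nondegenerate compact interval $I$, put $z^I_{s,t}=\inf_{x\in I}L^\theta_{s,t}1_I(x)$. This array is supermultiplicative. For any two such intervals,

$$
\inf_{x\in I}L_t^\theta1_{I'}(x)\ge e^{-C(1+Y_t^2)}.
$$

So its logarithm is integrable, and by Kingman's theorem $n^{-1}\log z^I_{0,n}$ converges almost surely to a finite constant $\ell(\theta)$. Using the same lower bound at the first and last step shows that the limit does not depend on $I$.

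It remains to bound $\sup_{x\in I}L^\theta_{0,n}1(x)$ from above. Since $U\ge x'^2$, the paths with $\sum_{t=1}^nx_t^2>An$ contribute at most $C\exp\{\sum_{t\le n}b(Y_t)-aAn\}$. For large $A$, this is eventually smaller than $e^{n\ell(\theta)}$.

Fix $\eta\in(0,1/2)$. Every other path visits $I'=[-\sqrt{2A/\eta},\sqrt{2A/\eta}]$ at some time $u\in[(1-\eta)n,n]$. It also has $|x_1|\le\sqrt{An}$, so replacing its initial state by any point of $I'$ changes its weight by a factor $e^{\mathcal O(\sqrt n)}$. These paths therefore contribute at most

$$
e^{\mathcal O(\sqrt n)}\sum_{(1-\eta)n\le u\le n}z^{I'}_{0,u}\exp\Big\{\sum_{t=u+1}^nb(Y_t)\Big\}\le\exp\{n(\ell(\theta)+C\eta+o(1))\}.
$$

Letting $\eta\downarrow0$ proves the assumption.

*Assumption 3.3.* The upper bounds on $g_\theta$ and the weights are immediate. Write $g=g_{\theta_t}(\cdot,Y_{t+1})$. Given $\mathcal F_t$, the new particles are i.i.d. with some law $\pi$, a mixture of Gaussians. For a compact interval $J$, with $g_J=\inf_Jg$, and $f\ge0$, we claim that

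$$
\mathbb E[\phi_{t+1}f\mid\mathcal F_t]\le\pi\big(f\cdot(1\vee g/g_J)\big)/\pi(J).\tag{24}
$$

Indeed, if $n_J$ of the other $N-1$ particles lie in $J$, then

$$
W^1_{t+1}\le\frac{1\vee g(\xi^1_{t+1})/g_J}{1+n_J}.
$$

The count $n_J$ is binomial and independent of $\xi^1_{t+1}$, and $\mathbb E[N/(1+n_J)]\le1/\pi(J)$. This proves (24).

Let $x_\pm$ denote the positive and negative parts of $x$, and put

$$
u_t^\pm=\log\phi_t\big(e^{\kappa x_\pm^2}\big),\qquad R_\pm=\sqrt{(u_t^\pm+\log4)/\kappa}.
$$

Then $\phi_t([-R_-,R_+])\ge1/2$. Fix $\rho_1\in(\bar\rho^2,1)$. Since $\rho\ge0$, we have $(\rho x+\sigma\epsilon)_\pm\le\bar\rho x_\pm+\sigma|\epsilon|$. If $\kappa$ was chosen small enough, Gaussian integration and Jensen's inequality give

$$
\pi\big(e^{\kappa x_\pm^2+x_\pm/2}\big)\le Ce^{\rho_1u_t^\pm}.
$$

We use two properties of $g$: it is unimodal with mode $\log(Y_{t+1}^2/\varsigma^2)$, and $e^{x/2}g(x)$ is increasing.

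For the left tail, take $J=[-\bar\rho R_--1,R_++1]$, for which $\pi(J)\ge1/C$. To the left of $J$ we have $g(x)/g_J\le e^{(x_-+R_++1)/2}$. Elsewhere, $e^{\kappa x_-^2}\le Ce^{\rho_1u^-_t}$. Applying (24) to the part left of $J$ gives

$$
\mathbb E[e^{u^-_{t+1}}\mid\mathcal F_t]\le C\exp\{\rho_1u_t^-+R_+/2\}.
$$

For the right tail, put $z=(\log(Y_{t+1}^2/\varsigma^2))_+$ and $J=[z,z+R_++1]$. Then $g/g_J\le e^{(R_++1)/2}$ on $[0,\infty)$, and $\pi(J)\ge C^{-1}e^{-C(z+R_-)^2}$. Hence

$$
\mathbb E[e^{u^+_{t+1}}\mid\mathcal F_t]\le C\exp\{\rho_1u_t^++R_+/2+C_1u_t^-+Cz^2\}.
$$

Fix $\rho_2\in(\rho_1,1)$, and put $\Sigma_t=u_t^++Au_t^-$ with $A\ge1\vee C_1/(\rho_2-\rho_1)$. As $R_+$ grows like $\sqrt{u_t^+}$, the last two bounds and Markov's inequality yield

$$
\Sigma_{t+1}\le\rho_2\Sigma_t+C(1+z^2+\chi^++\chi^-),
$$

where $\chi^\pm\ge0$ and $\mathbb P(\chi^\pm>x)\le e^{-x}$. Take square roots and iterate from $\Sigma_0=0$. This bounds $\sqrt{\Sigma_t}$ by a geometrically weighted sum of variables of the form $C(1+z+\sqrt{\chi^+}+\sqrt{\chi^-})$. These have bounded exponential moments of every order, because $e^z\le1+CY_{t+1}^2$. By Jensen's inequality,

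$$
\sup_{N,t}\mathbb Ee^{q\sqrt{\Sigma_t}}<\infty\quad\text{for every }q.\tag{25}
$$

Since $\phi_tV\le2e^{\Sigma_t}$, the tightness condition follows. Splitting at $|x|=C(1+\sqrt{\Sigma_t})$ also gives $\pi(e^{2|x|})\le C\phi_t(e^{2|x|})\le Ce^{C\sqrt{\Sigma_t}}$. Finally, Jensen's inequality gives

$$
-\frac CN\sum_i\big(1+|\xi^i_{t+1}|+Y_{t+1}^2e^{-\xi^i_{t+1}}\big)\le\log\bar\omega_{t+1}\le b(Y_{t+1}).
$$

Both sides are bounded in $L^2$ uniformly in $N$ and $t$, by (25) and the moment conditions on the data.

*Assumption 3.1.* For fixed $N$,

$$
\max_i|\xi^i_{t+1}|\le\bar\rho\max_i|\xi_t^i|+C\max_i|\epsilon^i_{t+1}|,
$$

where the $\epsilon^i_{t+1}$ are standard Gaussian. So all exponential moments of $\max_i|\xi^i_t|$ are bounded in $t$. This controls $\hat U_t$ and $\log V(\xi^i_t)$, and $\log\bar\omega_t$ was bounded above. ∎

### C.2 Proof of Proposition 5.2

Only Assumption 2.2 needs checking for the first claim. Let $p^\nu_\theta=\int p_\theta^x\,\nu(dx)$. Forcing a change at the first step gives $p_\theta^x\ge\epsilon p_\theta^\nu$. So $\epsilon p^\nu_\theta$ is supermultiplicative, and Kingman's theorem gives $n^{-1}\log p^\nu_\theta(Y_{1:n})\to\ell(\theta)$ almost surely, for a finite constant $\ell(\theta)$.

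Chains started at $x$ and $x'$ can share their change times and redrawn states. By equicontinuity, for each $\eta>0$ there is a radius $r$ such that $p_\theta^x(Y_{1:n})\le e^{\eta n}p_\theta^{x'}(Y_{1:n})$ whenever $x'$ is within distance $r$ of $x$. By compactness and full support, balls of radius $r$ have $\nu$-measure bounded below. Hence $\sup_xp^x_\theta\le C_\eta e^{\eta n}p_\theta^\nu$, and Assumption 2.2 holds with $V=1$.

For the second claim, take states $x=(z,s)\in[1,8]\times\{-1,1\}$, binary observations with data $Y_t\equiv1$, and

$$
\epsilon=\tfrac12,\qquad g_\theta(x,1)=\frac z{20}\,e^{s\sin\theta/10}.
$$

Under $\nu$, let $s$ be uniform and independent of $z$. Let the law of $z$ have full support and satisfy

$$
q:=\int\frac z{8-z}\,d\nu<1.
$$

Such a law is obtained by placing most of the mass near $z=1$ and using a density that vanishes quadratically at $8$.

Put $\bar g=\max_xg_\theta(x,1)$ and divide the likelihood by $(\bar g/2)^n$. The segment before the first change then contributes a factor at most one. Each later segment of length $j\ge1$ contributes at most $\int(z/8)^jd\nu$, and these numbers sum to $q$. Summing over the number and lengths of the later segments gives

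$$
p^x_\theta(Y_{1:n})\le(\bar g/2)^n/(1-q).
$$

From a maximiser of $g_\theta(\cdot,1)$, the path without changes contributes exactly $(\bar g/2)^n$. Therefore

$$
\ell(\theta)=\log(\bar g/2)=-\log5+|\sin\theta|/10,
$$

which is not differentiable at $0$.

At $\theta=0$, the filter started at $(8,s)$ keeps mass at least $1-q$ on that point forever. It gives no mass to $(8,-s)$, since $\nu(z=8)=0$. So the initial state is not forgotten.

Now start from the equal mixture of these two points. At $\theta=0$ each has mass at least $(1-q)/2$ at time $n$, and for general $\theta$ the ratio of their masses is $e^{n\sin\theta/5}$. The derivatives of the two masses at $\theta=0$ therefore differ by at least $(1-q)n/10$. ∎
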